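# A Simple Construction of Optimal Circulant Preconditioners for Matrices from the Fast Dense Matrix Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the cost of forming the optimal circulant preconditioner $c(A)$ of an $n$-by-$n$ matrix $A$ produced by the fast dense matrix method. The blocks of such a matrix come from interpolation by polynomials of degree less than $k$. Chan, Ng and Sun proved that $c(A)$ can be formed in $O(kn\log n)+O(k^2n)$ operations with $O(n)$ storage. For a uniform mesh, which is the setting in which they apply the method, we give a short elementary proof that lowers the cost to $O(k^2n)$. Differences of order $k$ annihilate each block except near its corners, so it is enough to add up the corners and undo the differences by running sums. No Fourier transform is needed. We also prove the original bound with no assumption on the mesh or on the interpolation matrices, by a condensed form of the original Fourier argument. All operation counts refer to exact arithmetic.

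**AMS(MOS) subject classifications.** 65F10, 65R20, 65Y20.

**Key Words.** Circulant preconditioners, integral equations, finite differences.

## 1 Introduction

An $n$-by-$n$ matrix is circulant if its $(\alpha,\beta)$ entry depends only on $\alpha-\beta$ modulo $n$. The circulant matrix nearest to a matrix $B=(b_{\alpha,\beta})_{\alpha,\beta=0}^{n-1}$ in the Frobenius norm is called its optimal circulant preconditioner and is written $c(B)$, see T. Chan [4]. The constant nearest to a list of numbers in the least squares sense is their mean. Hence the first column of $c(B)$ has the entries

$$c_\delta=\frac1n\,(d_\delta+d_{\delta-n}),\quad 0\le\delta<n,\qquad\text{where}\quad d_\delta=\sum_{\alpha-\beta=\delta}b_{\alpha,\beta}, \tag{1}$$

see also Tyrtyshnikov [8]. The numbers $d_\delta$ are the *diagonal sums* of $B$, and they vanish for $|\delta|\ge n$.

These preconditioners are used to accelerate conjugate gradient iterations for integral equations. The matrices arising there are dense, and a direct evaluation of (1) reads $n^2$ entries. The fast dense matrix method of Chan, Lin and Ng [2] replaces such a matrix by an approximation $A$, built by polynomial interpolation of degree less than $k$ on the partition of Alpert *et al.* [1]. Chan, Ng and Sun [3, Theorem 1] showed that $c(A)$ can then be formed in $O(kn\log n)+O(k^2n)$ operations with $O(n)$ storage.

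Their proof finds the diagonal sums of a rank one matrix by a circulant embedding and fast Fourier transforms. Treating every block in this way would cost a second factor of $\log n$, so blocks of equal size on a common block diagonal are merged first. The smallest blocks are handled separately, and the costs for the different sizes are then added.

We will see that on a uniform mesh the transforms, the merging and the distinction between sizes can all be dropped. We keep from [3] only the reduction to diagonal sums and the splitting of blocks into rank one terms. There are $O(n)$ such terms. After differencing, each has at most $4k^2$ nonzero entries, whatever its size. This gives $c(A)$ in $O(k^2n)$ operations with $O(n)$ storage (Theorem 1). The device of differencing piecewise polynomials, convolving the sparse results and summing back comes from signal processing, see Heckbert [6] and especially the boxlets of Simard, Bottou, Haffner and LeCun [7]. Our contribution is its use for $c(A)$, where a single summation stage serves all the blocks together.

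The proof in [3] makes no use of the polynomial origin of the blocks, and it remains valid when the interpolation matrices are replaced by arbitrary ones. So that none of this generality is lost, we also prove the bound of [3] in that form (Theorem 2). There we follow the idea of [3], shortened to one identity and one count.

The paper is arranged in four further sections. In §2, we describe the matrix $A$. Two short lemmas are proved in §3. The construction for uniform meshes is given in §4, and arbitrary interpolation matrices are treated in §5.

## 2 Fast Dense Matrix Method

Let $n=k\cdot2^l$ with $k\ge1$ and $l\ge2$. The matrix $A$ of [3, (9)] is assembled from square blocks

$$A^{(\mu,\nu)}=(P^{(\mu)})^T\Lambda^{(\mu,\nu)}P^{(\mu)},\qquad 0\le\mu\le l-2,\quad 1\le\nu\le\nu_\mu. \tag{2}$$

The blocks of level $\mu$ have size $m=m_\mu=2^\mu k$. The matrices $\Lambda^{(\mu,\nu)}$ are $k$-by-$k$, the interpolation matrix $P^{(\mu)}$ is $k$-by-$m$, and $P^{(0)}$ is the identity.

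We need only one fact about the partition. The blocks of level $\mu$ have their upper left entries at distinct positions $(rm,sm)$ of $A$, where $0\le r,s<2^{l-\mu}$ and $|r-s|\le3$. We call $t_{\mu,\nu}=(r-s)m$ the *offset* of the block. It follows that $\nu_\mu\le7\cdot2^{l-\mu}$, and so the total number of blocks is

$$\sum_{\mu=0}^{l-2}\nu_\mu<14\cdot 2^l=\frac{14n}{k}. \tag{3}$$

Let us call $(f(0),\ldots,f(m-1))$ a *polynomial vector* if $f$ is a polynomial of degree less than $k$. The $i$th row of $P^{(\mu)}$ lists the values of the $i$th Lagrange basis polynomial $L_i$, of degree $k-1$, at $m$ consecutive mesh points. On a uniform mesh, as used in [3, §5], these values are $L_i(x_0+ah)$ for $a=0,\ldots,m-1$. Therefore

$$\text{every row of every } P^{(\mu)} \text{ is a polynomial vector.} \tag{4}$$

This includes $\mu=0$, since any vector of length $k$ is a polynomial vector. The choice of the interpolation nodes plays no role in (4).

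As in [3], the matrices $P^{(\mu)}$ and $\Lambda^{(\mu,\nu)}$ are the input, and forming $c(A)$ means computing its first column. We count arithmetic operations and the storage needed in addition to the input. All implied constants below are independent of both $k$ and $l$.

## 3 Preliminary Lemmas

For a vector $\mathbf u=(u_0,\ldots,u_{m-1})$, we write $u(z)=\sum_a u_az^a$. We collect the diagonal sums of $A$ in the Laurent polynomial $d(z)=\sum_\delta d_\delta z^\delta$. By (1), only $O(n)$ operations are needed to pass from $d(z)$ to $c(A)$. The first lemma expresses $d(z)$ in terms of the input, and it does not require (4).

**Lemma 1** *For each block $(\mu,\nu)$ and each $i=1,\ldots,k$, let $t=t_{\mu,\nu}$, and let $\mathbf u$ and $\mathbf v$ be the $i$th rows of $P^{(\mu)}$ and $\Lambda^{(\mu,\nu)}P^{(\mu)}$ respectively. Then*

$$d(z)=\sum_{\mu,\nu,i}z^{t}\,u(z)\,v(1/z), \tag{5}$$

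*and the sum has fewer than $14n$ terms.*

**Proof:** By (2), the $(a,b)$ entry of the block is the sum over $i$ of the products $u_av_b$. It lies on the diagonal $\delta=t+a-b$ of $A$, which gives (5). The number of terms follows from (3). □

The second lemma shows that differencing removes the whole interior of a polynomial vector.

**Lemma 2** *Let $\mathbf u$ be a polynomial vector of length $m\ge k$. Then $\hat u(z)\equiv(1-z)^ku(z)$ has at most $2k$ nonzero terms. They can be computed from the first $k$ and the last $k$ entries of $\mathbf u$ in $O(k^2)$ operations with $O(k)$ storage.*

**Proof:** Put $u_a=0$ for $a<0$ and for $a\ge m$. The coefficients of $\hat u(z)$ are

$$\hat u_a=\sum_{j=0}^k(-1)^j\binom kj u_{a-j},\qquad 0\le a<m+k.$$

For $k\le a<m$, this is a $k$th difference of a polynomial of degree less than $k$, and so it is zero. For $a<k$, the sum involves only the first $k$ entries of $\mathbf u$, and for $a\ge m$ only the last $k$. Each of these $2k$ sums takes $O(k)$ operations. □

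## 4 Construction of Optimal Circulant Preconditioner

We now apply Lemma 2 to both factors of every term in (5).

**Theorem 1** *Let $A$ be as in §2 and suppose that (4) holds, as it does on a uniform mesh. Then $c(A)$ can be formed in $O(k^2n)$ operations with $O(n)$ storage.*

**Proof:** Multiplying (5) by $(1-z)^{2k}=(-z)^k(1-z)^k(1-1/z)^k$, we get

$$(1-z)^{2k}\,d(z)=(-z)^k\sum_{\mu,\nu,i}z^t\,\hat u(z)\,\hat v(1/z). \tag{6}$$

Since $|t|\le n-m$, all exponents on the right lie between $-n$ and $n+2k$. We accumulate the right hand side, one term at a time, in a single array indexed by this range.

In each term, $\mathbf u$ is a polynomial vector by (4). So is $\mathbf v$, being a linear combination of the rows of $P^{(\mu)}$. The first $k$ and the last $k$ entries of $\mathbf v$ cost $O(k)$ operations each. Lemma 2 then gives $\hat u$ and $\hat v$ in $O(k^2)$ operations. Their product in (6) expands into at most $4k^2$ monomials, which we add to the array. There are fewer than $14n$ terms, so the array is filled in $O(k^2n)$ operations with $O(k)$ further storage.

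It remains to divide by $(1-z)^{2k}$. If two Laurent polynomials satisfy $g(z)=(1-z)h(z)$, then $h_\delta=\sum_{j\le\delta}g_j$. Thus $2k$ passes of running sums, done in place in $O(kn)$ operations altogether, turn the array into $d(z)$. Now (1) gives $c(A)$. □

As an illustration, take $k=1$ and a single $m$-by-$m$ block of ones with offset $0$. The right hand side of (6) is $z^{1-m}-2z+z^{m+1}$. Two passes of running sums give $1,2,\ldots,m,\ldots,2,1$, which are the diagonal sums of the block.

We remark that Theorem 1, like the theorem in [3], is a statement about operation counts and storage. We make no claim of stability in floating point arithmetic. Indeed, the running sums turn an error $\varepsilon$ in one entry of the array into an error $\binom{j+2k-1}{2k-1}\varepsilon$ in the entry $j$ places further on.

## 5 Arbitrary Interpolation Matrices

In this section, we drop (4). The problem then contains the convolution of arbitrary vectors. To see this, take $k=2$ and let $P^{(l-2)}$ have arbitrary rows $\mathbf p$ and $\mathbf q$ of length $n/4$. Choose the matrices $\Lambda^{(\mu,\nu)}$ so that the only nonzero block of $A$ is $\mathbf p^T\mathbf q$. By (1) and (5), the first column of $n\,c(A)$ then lists the coefficients of $p(z)q(1/z)$, padded with zeros and shifted cyclically.

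A fast convolution algorithm is therefore unavoidable in this generality. We use the standard fact that two polynomials of degree less than $N$, where $N\ge2$, can be multiplied by fast Fourier transforms in $O(N\log N)$ operations with $O(N)$ storage, see Cormen *et al.* [5, Chapter 30]. In the proof below, the polynomials $\sigma_{ij}$ carry out the merging of blocks introduced in [3].

**Theorem 2** (Chan, Ng and Sun [3, Theorem 1]) *Let $A$ be as in §2, with arbitrary $k$-by-$2^\mu k$ matrices $P^{(\mu)}$. Then $c(A)$ can be formed in $O(kn\log n)+O(k^2n)$ operations with $O(n)$ storage.*

**Proof:** Fix a level $\mu\ge0$, and let $\mathbf p_1,\ldots,\mathbf p_k$ be the rows of $P^{(\mu)}$. The terms of this level in (5) add up to $\sum_{i=1}^kp_i(z)w_i(z)$, where

$$w_i(z)=\sum_{j=1}^k\sigma_{ij}(z)\,p_j(1/z),\qquad \sigma_{ij}(z)=\sum_{\nu=1}^{\nu_\mu}\Lambda^{(\mu,\nu)}_{ij}\,z^{t_{\mu,\nu}}.$$

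The offsets belong to $\{0,\pm m,\pm2m,\pm3m\}$. Hence $\sigma_{ij}$ has at most seven terms, and the exponents of $w_i$ lie between $-4m$ and $3m$. Forming $\sigma_{ij}$ and adding $\sigma_{ij}(z)p_j(1/z)$ to $w_i$ takes $O(\nu_\mu+m)$ operations. Multiplying $p_i$ by $w_i$ and adding the result to $d(z)$ takes $O(m\log n)$ operations. By (3) and $\sum_\mu m_\mu<n$, the total cost is

$$\sum_{\mu=0}^{l-2}O\big(k^2\nu_\mu+k^2m_\mu+km_\mu\log n\big)=O(k^2n)+O(kn\log n).$$

Besides $d(z)$, we hold only one $\sigma_{ij}$, one $w_i$ and one product at a time, so the storage is $O(n)$. Finally, (1) gives $c(A)$. □
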